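# An Exponential Gap Between Linear and Nonlinear Top-$K$ Secure Aggregation over Large Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that linear coding can be exponentially suboptimal for secure aggregation of top-$K$ sparsified gradients. There are $N$ users with arbitrarily correlated keys, at least $U$ survive, and at most $T$ collude. The overhead is a user's total upload divided by the length of its $K$ values, as the field size tends to infinity. Let the gradient dimension be at least $NK$, and put $m=\min\{\sqrt U,\,U/(U-T)\}$. We prove that every linear scheme with security error at most $1/N$ has overhead $\Omega(m/\log^2 m)$, for any number of rounds. This holds even if the coefficients are secret and are chosen adaptively from short lists. The bound is tight up to its logarithmic factor when $U\ge N/2$ and $U-T\ge\sqrt U$. Without dropouts and with $T\ge N-\sqrt N$, it gives $\Omega(\sqrt N/\log^2N)$, whereas a perfectly secure nonlinear scheme has overhead below $\ln N+3$. The nonlinear scheme needs a trusted dealer, very large keys, and a field of large extension degree.

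## I. Introduction

Secure aggregation [2] lets the users of a federated learning system compute the sum of their gradients without revealing anything else. For dense gradients, linear schemes attain the optimal rates with dropouts [3], in decentralized networks [4], and under unrestricted interaction [5].

Sparsified gradients are harder, because their supports must also be hidden. Sami and Güler [6] treated random-$K$ sparsification. Tang, Zhu, and Tang [1] treated top-$K$ sparsification of length-$L$ gradients. In their scheme each user sends $K$ masked entries and then $L/(U-T)$ further symbols. Syndrome compression reduces the latter to about $2NK/(U-T)$. When almost all survivors may collude, each user therefore still uploads an amount comparable to the entire aggregate. It is natural to ask whether more rounds or better keys can remove this cost.

We show that the answer depends on linearity. For $L\ge NK$ and large fields, the results are as follows.

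- Our main result is a converse for piecewise linear schemes (Definition 1), a class that contains the scheme of [1]. With security error at most $1/N$, their overhead is $\Omega(m/\log^2m)$, where $m=\min\{\sqrt U,U/(U-T)\}$. Rounds and keys are unrestricted (Theorem 1).
- If $U\ge N/2$ and $U-T\ge\sqrt U$, the compressed two-round scheme is optimal in this class within a factor $O(\log^2m)$ (Proposition 1).
- Without dropouts, over suitable extension fields, a nonlinear scheme with dealer-generated keys has overhead below $\ln N+3$ and is perfectly secure against every coalition (Theorem 2). For $T\ge N-\sqrt N$, the best linear overhead is thus exponential in the nonlinear one.

Chen *et al.* [7] lower-bounded the upload for sparse inputs when each user sends a single input-dependent message. Superlinear bounds for interactive computation with preprocessing are known for gate-by-gate protocols [8] and for specially constructed functions over point-to-point channels [9]. Our bound concerns a plain sum and charges each broadcast once.

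Known gaps between linear and nonlinear network codes [10], [11] rest on a conflict between field characteristics. Nonlinear conditional disclosure of secrets beats linear schemes for short secrets [12], but vector-linear schemes reach constant rate for long ones [13]. The gap proved here is in the rate. It holds in every characteristic and against homomorphic codes over all finite abelian groups.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Terms $o(1)$ vanish as the field size $q\to\infty$ with $N,U,T,K,L$ fixed.

## II. Problem Formulation

We use the model of [1] with any number of rounds. Let $1\le T<U\le N$. User $n$ holds a sparsified gradient $x_n\in\mathbb F_q^L$, which may be any vector with at most $K$ nonzero entries. It also holds a key $Z_n$. The keys have an arbitrary joint distribution and are independent of the inputs.

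In each round, every surviving user broadcasts a function of its input, its key, and the earlier messages. The message alphabets are fixed for each dropout pattern. At least $U$ users survive to the end, and $\mathcal U_1$ denotes those who complete the first round. The *view* of a coalition consists of its inputs, its keys, and all delivered messages.

- **Correctness:** Every final survivor outputs $\sum_{n\in\mathcal U_1}x_n$.
- **Security with error $\varepsilon$:** Fix a dropout pattern and a coalition of at most $T$ users. If two input tuples agree on the coalition and have the same sum over $\mathcal U_1$, the resulting views are within total variation distance $\varepsilon$.

Perfect security, $\varepsilon=0$, is the mutual information condition of [1] for an input distribution of full support.

A scheme is a sequence of such protocols with $q\to\infty$. Its *overhead* is the upper limit of

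$$\frac{\text{largest total number of bits broadcast by one user}}{K\log_2q},$$

where a message is charged the logarithm of its alphabet size. Sending the inputs in the clear has overhead $1$. The scheme of [1] has overhead $1+L/(K(U-T))$.

**Definition 1 (Piecewise linear scheme).** Fix a dropout pattern, and let every message alphabet be a finite abelian group. Write $\mathbf t$ for the tuple of all messages and $\mathbf t_n$ for those of user $n$. A *rule* for user $n$ has the form

$$\mathbf t_n=\Lambda_n\mathbf t+\varphi_n(x_n),\qquad \text{output}=\Gamma_n\mathbf t+\psi_n(x_n).\tag{1}$$

Here $\Lambda_n,\Gamma_n$ are group homomorphisms, $\Lambda_n$ computes each message from earlier rounds only, and $\varphi_n,\psi_n$ are arbitrary functions. A scheme is *piecewise linear* if each value of $Z_n$ determines a list of at most $\kappa$ rules, with $\log\kappa=o(\log q)$, such that in every execution user $n$ obeys a rule on its list.

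We call the first rule on the list that is obeyed the *selected* rule. It is a function of the user's view. Rules may depend on the key in any way, and their selection may depend arbitrarily on the input and the messages, for example through masked indices or equality tests. Vector-linear coding over a subfield is included.

## III. The Limits of Linear Sparse Secure Aggregation

A coalition knows its own linear rules. It can therefore work out all the changes that the honest users could cause in the output by altering their messages. Security requires that the size of this set reveal nothing.

### A. An Illustrated Example

The following idealized calculation in characteristic two motivates the proof. Measure dimensions in units of one input. Suppose that an honest user with zero input adds $z$ to the dimension of the set of changes, and an honest user holding a value adds $z+a$.

First let two users hold independent values on the same coordinates. Each can change the output there, so their contributions overlap in one unit. Together they must look like one holder and one zero user. Hence $2(z+a)\ge(2z+a)+1$, that is, $a\ge1$.

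Next let three users hold the same value. Each pair cancels and must look like two zero users. The triple must look like one holder and two zero users. For three subspaces, the dimensions of the pairwise sums total at least twice the dimension of the full sum. Hence $6z\ge2(3z+a)$, that is, $a\le0$.

A real scheme need not have additive contributions. The proof shows that a scheme of small overhead has them on average.

### B. General Converse

Put

$$J=\min\{U,\lfloor L/K\rfloor\},\qquad m=\min\{\sqrt J,\;J/(U-T)\}.\tag{2}$$

Consider a piecewise linear scheme with $\varepsilon\le1/N$ and overhead below some $c\ge1$. Let $A$ be a large absolute constant, on which the constants in $O(\cdot)$ will not depend. Set

$$\lambda=\lceil\log_2c\rceil+5,\qquad h=U-T+\lceil Ac\lambda^2\rceil,\qquad M=\lceil Ach\rceil .$$

We derive a contradiction from the assumption

$$c\lambda^2\le\delta_1m,\tag{3}$$

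where $\delta_1>0$ is sufficiently small in terms of $A$.

The users outside $[U]$ have zero inputs and drop out at the start. User $1$ has zero input and belongs to every coalition considered. Fix $J$ disjoint sets of $K$ coordinates. The group of vectors supported on one of these sets is called a *slot*. For an additive subgroup $V\subseteq\mathbb F_q^L$, write $\dim V=\log|V|/(K\log q)$, so that a slot has dimension $1$.

**Influence Groups:** In a given execution, stack the selected maps $\Lambda_n$ into one endomorphism $\Lambda$. It is nilpotent, so $I-\Lambda$ is invertible. Let $V_n$ be the image under $\Gamma_1(I-\Lambda)^{-1}$ of the tuples supported on the messages of user $n$. For $\mathcal H\subseteq[2:U]$, let $V_{\mathcal H}=\sum_{n\in\mathcal H}V_n$.

**Lemma 1.** For large $q$, the following hold.

(a) The function $\mathcal H\mapsto\dim V_{\mathcal H}$ is submodular, and adding one user increases it by an amount in $[0,c]$.

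(b) $V_{\mathcal H}$ is a function of the view of $[U]\setminus\mathcal H$.

(c) If $x_n$ is uniform on a slot $E$ and independent of the other inputs, then $\mathbb E\dim(V_n\cap E)=1-o(1)$.

*Proof.* (a) We have $\dim V_n\le c$, and subgroups satisfy $\dim(V+V')+\dim(V\cap V')=\dim V+\dim V'$.

(b) $V_{\mathcal H}$ is the image under $\Gamma_1$ of $\{\mathbf v:\mathbf v_n=\Lambda_n\mathbf v\text{ for all }n\notin\mathcal H\}$. Only the coalition's rules appear here.

(c) Fix the keys and the other inputs. Partition the values of $x_n$ into at most $\kappa^N$ classes according to the rules selected by all users. The group $V_n$ is constant on each class. Let $w,w'$ lie in one class, and let $\mathbf v$ be the difference of their message tuples. By (1), $(I-\Lambda)\mathbf v$ is supported on the messages of user $n$. By correctness, $\Gamma_1\mathbf v=w-w'$. So each class lies in a coset of $V_n\cap E$. The class index has entropy at most $N\log\kappa$, so the expected logarithm of the class size is at least $K\log q-N\log\kappa$. ∎

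**Random Inputs:** A *pattern* is a finite list of integer linear forms, called entries, some of which are *marked*. Let $\mathsf O$ be the pattern consisting of one marked zero entry. A multiset $\mathbf b$ of patterns defines the following experiment.

1. Assign all entries to distinct, uniformly random users in $[2:U]$.
2. Assign the patterns other than $\mathsf O$ to distinct, uniformly random slots.
3. For each such pattern, draw its variables independently and uniformly from its slot.
4. Give each assigned user the value of its entry as input. All other inputs are zero.

Let $\mathcal H$ be the set of users with marked entries, and define $\rho(\mathbf b)=\mathbb E\dim V_{\mathcal H}$, averaging also over the keys. Marks affect $\mathcal H$ but not the execution.

We use two families of patterns. The pattern $\mathsf G_i$ has the unmarked entries $w_1,\dots,w_i$. Marking one or two of them gives $\mathsf G_i'$ or $\mathsf G_i''$.

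The pattern $\mathsf F$ has the entries $w_1,\dots,w_\lambda$ together with a set $\mathcal D$ of further entries

$$\alpha_i=2^iw_\lambda,\qquad\beta_i=2^iw_\lambda,\qquad\gamma_i=-2^{i+1}w_\lambda,\qquad i\in[0:\lambda].$$

For a set of entries $\mathcal X\subseteq\mathcal D\cup\{w_\lambda\}$, let $\mathsf F^{\mathcal X}$ be $\mathsf F$ with $\mathcal X$ marked. Each of the sets

$$\emptyset,\qquad\mathcal D,\qquad\{\alpha_i,\beta_i,\gamma_i\},\qquad\mathcal D\setminus\{\gamma_i,\alpha_{i+1}\}\qquad(0\le i<\lambda)\tag{4}$$

sums to zero. Let $\mathcal P$ consist of $\mathsf G_1,\dots,\mathsf G_\lambda$ and the unmarked parts of $\mathsf F^{\mathcal X}$ for $\mathcal X$ in (4). It contains $O(\lambda)$ patterns with $O(\lambda)$ entries each.

Now let $\mathbf b$ be a random multiset with independent multiplicities. The multiplicity of $\mathsf O$ is uniform on $[h+1:2h]$, and that of each pattern in $\mathcal P$ is uniform on $[M+1:2M]$. For a multiset $\mathbf a$ with $O(\lambda)$ entries in total, define

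$$\mu(\mathbf a)=\mathbb E\big[\rho(\mathbf b+\mathbf a)-\rho(\mathbf b)\big],\qquad z=\mu(\mathsf O).$$

These experiments are well defined, because by (3) their number of entries is

$$O(\lambda^2M)=O\big(Ac\lambda^2(U-T)+A^2c^2\lambda^4\big)<J .$$

In all of them $U-T\le|\mathcal H|=O(h)$. Hence $[U]\setminus\mathcal H$ has at most $T$ users, and $\dim V_{\mathcal H}=O(ch)$. Since $M\le N$, we also have

$$\varepsilon ch\le ch/M\le1/A,\qquad c\lambda^2/h\le1/A.\tag{5}$$

Below, $\approx$ and $\gtrsim$ denote equality and inequality up to an additive error $O(1/A)+o(1)$.

**Lemma 2.** Let $j=O(\lambda)$.

(a) Let $\mathsf P$ be a pattern with $O(\lambda)$ entries, of which $j\ge1$ are marked. Merge the marked entries into one marked entry equal to their sum, obtaining $\mathsf P^+$. Then $\mu(\mathsf P)\approx\mu(\mathsf P^++(j-1)\mathsf O)$. If the sum is zero, then $\mu(\mathsf P)\approx\mu(\mathsf P^-+j\mathsf O)$, where $\mathsf P^-$ is the unmarked part.

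(b) $\mu(\mathsf P+j\mathsf O)\approx jz$ for every $\mathsf P\in\mathcal P$.

(c) $\mu(\mathsf G_i'+j\mathsf O)\approx\mu(\mathsf G_i')+jz$ for $i\in[\lambda]$.

*Proof.* (a) The two experiments can be coupled so that they have the same $\mathcal H$, the same inputs outside $\mathcal H$, and the same sum. By security and Lemma 1(b), the expected dimensions differ by $O(\varepsilon ch)$. Apply (5).

(b) Adding $\mathsf P$ moves the law of $\mathbf b$ by $1/M$ in total variation. Since $\rho=O(ch)$, this gives $\mu(\mathsf P+j\mathsf O)\approx\mu(j\mathsf O)$.

Adding $\mathsf O$ marks a random unassigned user, whose input was already zero. Thus $\rho(\mathbf b+\mathsf O)-\rho(\mathbf b)\in[0,c]$, and in particular $0\le z\le c$. Adding $i$ copies of $\mathsf O$ moves the law of $\mathbf b$ by at most $i/h$. Summing over $i<j$ gives $|\mu(j\mathsf O)-jz|\le cj^2/h$, and (5) applies.

(c) The difference $\rho(\mathbf b+\mathsf G_i')-\rho(\mathbf b+\mathsf G_i)$ also lies in $[0,c]$. The same shift argument gives

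$$\mu(\mathsf G_i'+j\mathsf O)-\mu(\mathsf G_i+j\mathsf O)\approx\mu(\mathsf G_i')-\mu(\mathsf G_i).$$

Now use (b) twice. ∎

**Collisions:** Put $a_i=\mu(\mathsf G_i')-z$. Fix $i\in[2:\lambda]$ and run the experiment for $\mathbf b+\mathsf G_i$. Let $E$ be the slot of the added pattern, and let $u,v$ be two of its users. The intersection of $V_{\mathcal H\cup\{u\}}$ and $V_{\mathcal H\cup\{v\}}$ contains $V_{\mathcal H}+(V_u\cap V_v\cap E)$. Therefore

$$\begin{aligned}\dim V_{\mathcal H\cup\{u\}}+\dim V_{\mathcal H\cup\{v\}}\ge{}&\dim V_{\mathcal H\cup\{u,v\}}+\dim V_{\mathcal H}\\&+\dim(V_u\cap V_v\cap E)-\dim(V_{\mathcal H}\cap E).\end{aligned}\tag{6}$$

By Lemma 1(c), $\dim(V_u\cap V_v\cap E)$ has expectation $1-o(1)$.

The experiment contains more than $M$ copies of $\mathsf G_i$, all unmarked and exchangeable. Their slots form a direct sum, so the dimensions of their intersections with $V_{\mathcal H}$ total at most $\dim V_{\mathcal H}$. Hence $\mathbb E\dim(V_{\mathcal H}\cap E)=O(ch/M)$. Averaging (6) gives

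$$2\mu(\mathsf G_i')\gtrsim\mu(\mathsf G_i'')+\mu(\mathsf G_i)+1 .$$

The sum of two independent uniform values is uniform. So Lemma 2 gives $\mu(\mathsf G_i'')\approx\mu(\mathsf G_{i-1}'+\mathsf O)\approx a_{i-1}+2z$, as well as $\mu(\mathsf G_i)\approx0$. Consequently,

$$2a_i\gtrsim a_{i-1}+1 .$$

Also $a_1\gtrsim-c$, because $\mu(\mathsf G_1')\ge\mu(\mathsf G_1)\approx0$. On iterating, the errors form a geometric series, and we obtain

$$a_\lambda\gtrsim1-2^{1-\lambda}(c+1)\ge\tfrac78.\tag{7}$$

**Cancellations:** For $\mathcal X\subseteq\mathcal D\cup\{w_\lambda\}$, put

$$f(\mathcal X)=\mu(\mathsf F^{\mathcal X})-z|\mathcal X| .$$

By Lemma 1(a), $f$ is submodular, and adding an entry increases it by at most $c$. By Lemma 2,

$$f(\mathcal X)\approx0\ \text{ for every }\mathcal X\text{ in (4)},\qquad f(\mathcal D\cup\{w_\lambda\})\approx a_\lambda.\tag{8}$$

Let $d_i=f(\mathcal D)-f(\mathcal D\setminus\{\alpha_i\})$. Entries with equal forms are interchangeable. Thus $\beta_i$ gives the same value $d_i$, and $f((\mathcal D\cup\{w_\lambda\})\setminus\{\alpha_0\})=f(\mathcal D)$. Submodularity, (7), and (8) yield

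$$d_0\ge f(\mathcal D\cup\{w_\lambda\})-f(\mathcal D)\gtrsim\tfrac78 .$$

For $0\le i<\lambda$, submodularity also gives

$$f(\{\alpha_i,\beta_i,\gamma_i\})-f(\{\gamma_i\})\ge2d_i,$$

$$f(\mathcal D\setminus\{\alpha_{i+1}\})-f(\mathcal D\setminus\{\gamma_i,\alpha_{i+1}\})\le f(\{\gamma_i\})-f(\emptyset).$$

Combining these with (8),

$$d_{i+1}\gtrsim-f(\{\gamma_i\})\gtrsim2d_i .$$

Choose $A$ and then $q$ so large that $d_0\ge\frac34$ and $d_{i+1}\ge2d_i-\frac14$ for all $i<\lambda$. Then $d_i-\frac14$ at least doubles at each step, so $d_\lambda\ge2^{\lambda-1}>c$. But $d_\lambda$ is an increment of $f$, so $d_\lambda\le c$.

This contradiction refutes (3). Taking $c=\delta m/\log^2m$ with a small absolute $\delta$ proves the following.

**Theorem 1.** *There are absolute constants $\delta>0$ and $m_0$ with the following property. Let $m$ be given by (2), and suppose $m\ge m_0$. Every piecewise linear top-$K$ secure aggregation scheme with security error at most $1/N$ has overhead at least*

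$$\delta\,\frac{m}{\log^2m},$$

*whatever its number of rounds and its key distribution.*

*Remark 1 (Centralized Federated Learning).* The proof gives user $1$ no input and never bounds what it sends. That user may therefore be a server that colludes with the users, holds its own key, and has an unlimited downlink.

*Remark 2 (Polynomial Rules).* Theorem 1 also covers arithmetic protocols. Suppose that messages are vectors over $\mathbb F_q$, there are $r$ rounds, rules are polynomial maps of degree at most $d$ in the input and earlier messages, and $\kappa^Nd^{r+1}=o(q)$. Following the use of derivatives in [14], let $\Lambda_n,\Gamma_n$ be the Jacobians with respect to the messages, evaluated at the actual execution.

Only Lemma 1(c) needs a new proof. Fix the keys and the other inputs. Each tuple of rules expresses user 1's output as a polynomial map of degree at most $d^{r+1}$ in $x_n\in E$. By the Schwartz–Zippel lemma, this map either equals the correct sum identically or is correct on at most a fraction $d^{r+1}/q$ of $E$. So the selected tuple is identically correct with probability $1-o(1)$, and the chain rule then gives $E\subseteq V_n$.

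### C. A Matching Linear Scheme

We combine the scheme of [1] with standard syndrome compression; see [7] for a similar use of sparse recovery. Let $L'=\min\{L,2NK\}$, and let $\mathbf g_1,\dots,\mathbf g_L\in\mathbb F_q^{L'}$ be Vandermonde vectors, any $L'$ of which are independent. Pad them with zeros to a length divisible by $U-T$.

Offline, user $n$ draws a uniform permutation $\pi_n$ of $[L]$ and uniform masks $r_{n,k}$. It shares $\mathbf g_k$ and $r_{n,k}\mathbf g_k$ under the label $\pi_n(k)$. Each sharing uses a polynomial of degree below $U$ that carries $U-T$ data blocks and $T$ uniform blocks.

Online, user $n$ picks $K$ indices containing its support and broadcasts the pairs $(\pi_n(k),x_{n,k}+r_{n,k})$, sorted by label. Each survivor then broadcasts its share of

$$\sum_{n\in\mathcal U_1}\sum_k\big((x_{n,k}+r_{n,k})\mathbf g_k-r_{n,k}\mathbf g_k\big),$$

where $k$ runs over the indices picked by user $n$. Any $U$ shares give this vector. It determines the aggregate, because two aggregates differ in at most $L'$ entries.

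The evaluations at any $T$ share points are independent of the honest permutations and masks. Given these evaluations, the honest first-round messages are uniform. The final polynomial is determined by these evaluations, the first-round messages, and the aggregate. Security is therefore perfect. Once the labels and the support of the aggregate are fixed, every user obeys a rule of the form (1), so $\kappa\le L^{NK}2^L$.

**Proposition 1.** *There is a perfectly secure two-round piecewise linear scheme with overhead at most $2+2\min\{N,L/K\}/(U-T)$. If $U\ge N/2$, $U-T\ge\sqrt J$, and $m\ge m_0$, it matches Theorem 1 within a factor $O(\log^2m)$.*

## IV. The Proposed Nonlinear Sparse Secure Aggregation

Let $U=N$. As with one-time truth tables [15], the dealer prepares separate material for every possible tuple of masked inputs. Additively sharing the aggregate would make every user send its full length. Instead, each user announces one piece of the aggregate, which it reads from a table at a common row index. The index is shorter than the pieces together, and it is opened recursively. One index thus serves many users with different side information, as one message does in coded caching [16].

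### A. An Illustrated Example

Suppose two users are to announce secrets $y_1,y_2\in[s]$ that neither may learn in advance. The dealer forms the rows

$$(y_1,y_2),\qquad(a,\bot)\ \text{ for }a\ne y_1,\qquad(\bot,b)\ \text{ for }b\ne y_2,$$

where $\bot$ is a blank. It shuffles the rows and gives column $i$ to user $i$. Each column contains every element of $[s]$ once and $s-1$ blanks, so it reveals nothing. The users need only open a row index of $\log(2s-1)$ bits, about half the length of the pair. The filler rows cost at most one extra bit, however large $s$ is.

### B. General Construction

The next lemma extends this padding to all coalitions. It is a counting analogue of the completion of sub-non-signaling strategies studied in [17].

**Lemma 3.** Let $s_0,\dots,s_{N-1}$ be positive integers. For $i\in\mathcal A\subseteq[N]$, let $S_i(\mathcal A)$ be a set of size at most $s_{N-|\mathcal A|}$, with $S_i(\mathcal A')\subseteq S_i(\mathcal A)$ whenever $\mathcal A\subseteq\mathcal A'$. Put $\tau_j=\prod_{i=0}^{j-1}(Ns_i)$.

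There is a table with $N$ columns and $\tau_N$ rows, possibly containing blanks, with the following property. For every $\mathcal A$ and every blank-free tuple $v$ indexed by $\mathcal A$, the number of rows equal to $v$ on $\mathcal A$ is

$$\begin{cases}\tau_{N-|\mathcal A|},&v\in\prod_{i\in\mathcal A}S_i(\mathcal A),\\0,&\text{otherwise.}\end{cases}\tag{9}$$

Moreover, for each $\mathcal C\subseteq[N]$, the multiset of rows restricted to $\mathcal C$ is determined by the sets $S_i(\mathcal A)$ with $\mathcal A\subseteq\mathcal C$.

*Proof.* Treat the sets $\mathcal A$ in decreasing order of size. Let $j=N-|\mathcal A|$ and $v\in\prod_{i\in\mathcal A}S_i(\mathcal A)$. Every existing row equal to $v$ on $\mathcal A$ has a further nonblank entry. There are no such rows if $j=0$. Otherwise, (9) for the larger sets bounds their number by $j\,s_{j-1}\tau_{j-1}\le\tau_j$.

Add copies of the row that equals $v$ on $\mathcal A$ and is blank elsewhere, until the count is $\tau_j$. This leaves the counts for previously treated sets unchanged. Since the sets $S_i$ are nested, all the zero counts in (9) remain zero. The last step, $\mathcal A=\emptyset$, brings the total to $\tau_N$.

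The final assertion follows from (9) by inclusion–exclusion over the blank positions. ∎

Assume that the degree of $\mathbb F_q$ over its prime field is divisible by $N^N$. Split the additive group of $\mathbb F_q$ into $N^N$ equal factors. This splits each input into $N^N$ *slices*, each with at most $K$ nonzero entries. The number $Q$ of possible slices satisfies $\log Q=(1+o(1))N^{-N}K\log q$.

**Offline Phase:** We first describe the material prepared for one hypothetical input tuple $x$.

Take a complete $N$-ary tree of height $N$, with one leaf per slice. Every node $\nu$ receives a secret $y_\nu$ and candidate sets $S_\nu(\mathcal A)\ni y_\nu$ for $\mathcal A\subseteq[N]$. These sets shrink as $\mathcal A$ grows, and $S_\nu(\emptyset)$ is public. At height $k$ they satisfy $|S_\nu(\mathcal A)|\le s^{(k)}_{N-|\mathcal A|}$.

At a leaf, $y_\nu$ is the corresponding slice of $\sum_nx_n$. The set $S_\nu(\mathcal A)$ consists of that slice of $\sum_{n\in\mathcal A}x_n$ plus any sum of $N-|\mathcal A|$ possible input slices. Thus we may take $s_j^{(0)}=Q^j$.

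At a node $\nu$ of height $k+1$ with children $\nu_1,\dots,\nu_N$, apply Lemma 3 with $S_i=S_{\nu_i}$. Shuffle the rows uniformly, with fresh randomness, and give column $i$ to user $i$. Let $y_\nu$ be the index of the row $(y_{\nu_1},\dots,y_{\nu_N})$, which occurs exactly once since $\tau_0=1$. Let $S_\nu(\mathcal A)$ be the set of indices of rows with no blank in $\mathcal A$. By (9), we may take

$$s_j^{(k+1)}=\big(s_j^{(k)}\big)^{N-j}\prod_{i=0}^{j-1}\big(Ns_i^{(k)}\big).\tag{10}$$

The root secret is shared additively among all users, modulo the number of rows of its table.

The dealer does not know the actual inputs. It identifies the set of possible inputs with a cyclic group, whose operations we write $\oplus$ and $\ominus$. It gives user $n$ an independent uniform mask $r_n$ in this group. For every tuple $\mathbf u=(u_1,\dots,u_N)$, it distributes an independent copy of the above material, prepared for the inputs $u_n\ominus r_n$.

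**Masked-Input Phase:** User $n$ broadcasts $u_n=x_n\oplus r_n$. Everyone selects the copy indexed by $\mathbf u$, which was prepared for the actual inputs.

**Mask-Elimination Phase:** The users broadcast their shares of the root secret. They then descend the tree, one level per round. Once $y_\nu$ is public, user $i$ broadcasts the entry in row $y_\nu$ of its column, which is $y_{\nu_i}$. The leaf secrets form the aggregate, so the scheme is correct.

*Performance Analysis:* Let $\ell_k(j)$ be the limit, as $q\to\infty$, of $\log s_j^{(k)}/(N^{k-N}K\log q)$. Then $\ell_0(j)=j$ and $\ell_k(0)=0$, and (10) gives

$$\ell_{k+1}(j)=\frac1N\sum_{i=0}^{N-1}\ell_k(\min\{i,j\}).$$

Each step multiplies the increment $\ell_k(j)-\ell_k(j-1)$ by $1-j/N$. Hence

$$\ell_k(N)=\sum_{j=1}^N(1-j/N)^k .$$

At height $k<N$, each user announces $N^{N-k-1}$ secrets, which contribute $\ell_k(N)/N$ to the overhead. The root share contributes $\ell_N(N)$, and the masked input contributes $1$. The total is at most

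$$1+\sum_{j=1}^N\frac1j+\sum_{j\ge1}e^{-j}<\ln N+3 .$$

*Security Analysis:* Fix a coalition $\mathcal C\ne[N]$ and one copy, prepared for inputs $x$. We claim two things.

1. The law of the coalition's material depends only on $(x_n)_{n\in\mathcal C}$.
2. Its joint law with the mask-elimination messages depends only on $(x_n)_{n\in\mathcal C}$ and $\sum_nx_n$.

For $\mathcal A\subseteq\mathcal C$, the set $S_\nu(\mathcal A)$ is determined by the coalition's inputs at a leaf, and by its columns at an internal node. Condition on everything generated at lower heights. By Lemma 3, the coalition's columns at $\nu$ are a uniform arrangement of a multiset that it can compute from these sets at the children. Its columns can therefore be sampled from the bottom up using only its inputs. Its root shares are uniform and independent of the columns. This proves the first claim.

Conditioned also on the coalition's columns at $\nu$, the index $y_\nu$ is uniform among the rows equal to $(y_{\nu_i})_{i\in\mathcal C}$ on $\mathcal C$. So all secrets can be sampled along with the columns, starting from the leaf secrets, which are the slices of the aggregate. The root shares are then uniform subject to their sum. This proves the second claim.

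In the full scheme, the joint law of $(r_n)_{n\in\mathcal C}$ and the broadcast tuple $\mathbf u$ depends only on the coalition's inputs. For fixed inputs, these variables determine all masks, and given the masks the copies are independent. By the first claim, the coalition's material in each unused copy has a law determined by the copy's index and $(r_n)_{n\in\mathcal C}$. The second claim covers the copy that is used. Security is therefore perfect.

**Theorem 2.** *Let $U=N$, and let $q\to\infty$ through fields whose degree over the prime field is divisible by $N^N$. For all $K\le L$, there is an $(N+2)$-round top-$K$ secure aggregation scheme with dealer-generated keys that is perfectly secure against every coalition and has overhead below $\ln N+3$.*

If $U=N$, $L\ge NK$, and $N-T\le\sqrt N$, then $m=\sqrt N$ in (2). Theorems 1 and 2 now give the separation.

**Corollary 1.** *Let $U=N$, $L\ge NK$, and $N-\sqrt N\le T<N$. Over the fields of Theorem 2, the optimal overhead of perfectly secure top-$K$ aggregation is $O(\log N)$. Every piecewise linear scheme, even with security error $1/N$, has overhead $\Omega(\sqrt N/\log^2N)$.*

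*Remark 3 (Offline Cost).* The scheme stores a table for every tuple of masked inputs and needs extremely long field elements. It establishes the separation and is not a practical protocol.

## V. Conclusion

Over large fields, hiding both collisions and cancellations of sparse entries is expensive for linear schemes. When $L\ge NK$, $U\ge N/2$, and $U-T\ge\sqrt U$, neither interaction nor preprocessing improves their overhead $N/(U-T)$ by more than a squared logarithmic factor. Without dropouts and under near-total collusion, nonlinear tables do exponentially better. We have not determined the optimal linear overhead for $U-T<\sqrt U$, nor whether the nonlinear gain is possible with keys of polynomial size.
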